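# Counting the Parameterizations of a Recursive SEM by Dependence Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Brito and Pearl identify a recursive Structural Equation Model (SEM) by choosing auxiliary sets whose dependence graph is acyclic. When cycles are unavoidable, a model may have many dependence graphs, and it may have many parameterizations with the same covariance matrix. We ask whether the graphs count the parameterizations. The answer is given by a ballot criterion on auxiliary sets. In every recursive model, the parameterizations are finite in number only if some dependence graph satisfies the criterion. If the model is saturated, the number of such graphs is an upper bound. For the class of modular models, which allows any number of parents and any pattern of cycles, the condition is also sufficient and the bound is attained by real parameterizations. We determine the least $k$ for which any modular model, saturated or not, is $k$-identified. Computing $k$ is #P-hard, but identification can be decided in randomized polynomial time.

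## 1 Introduction

A structural equation model explains the covariances of observed variables by linear causal effects and correlated errors. The effects can be estimated only if the covariances determine them. Some models determine them up to finitely many alternatives, all of which fit the data equally well. An investigator using such a model needs to know how many alternatives there can be.

Consider four outcomes, each with one observed cause:

$$Y_1=a_1X_1+e_1,\qquad Y_2=a_2X_2+e_2,$$
$$Z_1=c_1W_1+e_3,\qquad Z_2=c_2W_2+e_4 .$$

Assume only that $e_1,e_2$ are uncorrelated with $e_3,e_4$. This gives four equations for four effects. None can be solved first, because each error can serve as an instrument only after its own equation is known.

This model has two solutions. If $X_1$ and $X_2$ are the same variable, it has one. If $W_1$ and $W_2$ also coincide, it has infinitely many. We show that these answers are instances of a general counting rule.

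### 1.1 Related Work

Auxiliary sets, dependence graphs and $k$-identification come from Brito and Pearl [3], who left open what happens when cycles overlap. Their sufficient condition was extended by the half-trek criterion [7], determinantal criteria [23] and auxiliary cutsets [14]. These methods certify a unique solution and do not count solutions. The paper [7] also gives a necessary condition, and examples with two or three solutions.

Identification can be decided in polynomial space [6], and efficient complete methods exist for special classes [21, 12, 24]. In tree-shaped models, where each variable has at most one parent, every effect has one, two or infinitely many values. Van der Zander [24] distinguishes these cases graphically, and his Corollary 16 shows the trichotomy of our example. We know of no earlier exact count for a class in which an effect can have any finite number of values.

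Several of our tools are borrowed.

- The count of complex solutions follows the Chern class computation for subrepresentations of quivers [4, 5]. When the links defined below form a bipartite graph, it is essentially that computation.
- Orientations were used to bound numbers of solutions in rigidity theory [1]. Attainment of such bounds by real solutions is known for Nash equilibria [17].
- Our bracket moves are the crystal operations on binary matrices [15].
- Our use of stresses follows work on global rigidity [11].
- Ramification was used to study intersection number one in [2, 8]. Our midpoint argument is familiar from the quadratic case of the Jacobian conjecture [22].

### 1.2 Overview of Results

We consider all the dependence graphs of a model at once, and keep those that satisfy a ballot criterion. This gives a necessary condition for arbitrary recursive models and a bound for saturated ones (Theorem 1). Both are exact for modular models (Theorem 2). As a consequence, every Littlewood–Richardson coefficient counts the parameterizations of some SEM.

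A modular model with surplus equations reduces to a saturated core with the same count (Theorem 3). Finally, we decide whether the count is one without computing it (Theorem 4). All proofs are in Appendix A.

## 2 Background

### 2.1 Structural Equation Models and Identification

A recursive model $M$ has equations $Y=\sum_X\lambda_{XY}X+e_Y$ with no feedback. It prescribes zeros in $\Lambda=[\lambda_{XY}]$ and off the diagonal of the error covariance matrix $\Psi=[\psi_{XY}]$. A *parameterization* is a real pair $(\Lambda,\Psi)$ with these zeros and with $\Psi$ positive definite. It generates

$$\Sigma=(I-\Lambda)^{-T}\Psi(I-\Lambda)^{-1}.$$

**Definition 1 ($k$-Identification [3])** *A model is $k$-identified if the covariance matrix of almost every parameterization is generated by at most $k$ parameterizations. We write $k(M)$ for the least such $k$, and $k(M)=\infty$ if there is none.*

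Thus $M$ is *identified* when $k(M)=1$.

### 2.2 Graphical Representation

The causal diagram has an edge $X\to Y$ for each free coefficient and an arc $Y\leftrightarrow Z$ for each free error covariance. Let $pa(Y)$ be the set of parents of $Y$, and let $d(Y)=|pa(Y)|$.

A pair of distinct variables not joined by an arc is a *gap*. Let $N(Y)$ be the set of variables forming a gap with $Y$. The model is *saturated* if it has as many gaps as directed edges, that is, as many parameters as covariances.

### 2.3 The Identification Equations

Regard the variables as basis vectors, and put $r_Y=Y-\sum_X\lambda_{XY}X$. Once $\Sigma$ and $\Lambda$ are given, we must have $\psi_{YZ}=r_Y^T\Sigma r_Z$. Hence, as in [7], the parameterizations generating a positive definite $\Sigma$ correspond to the real solutions $\Lambda$ of

$$r_Y^T\,\Sigma\, r_Z=0\qquad\text{for every gap }YZ. \tag{1}$$

A solution is *nondegenerate* if the Jacobian of (1) with respect to $\Lambda$ has full column rank there. Equivalently, the map $(\Lambda,\Psi)\mapsto\Sigma$ has injective differential.

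## 3 Analysis of k-Identification

### 3.1 Auxiliary Sets and Dependence Graphs

The equation of a gap $YZ$ can be spent on the coefficients of $Y$ or on those of $Z$. We write $Z\Rightarrow Y$ in the first case.

**Definition 2 (Dependence Graph)** *Given an orientation of all gaps, the auxiliary set of $Y$ is $\mathcal A_Y=\{Z: Z\Rightarrow Y\}$. The orientation is a dependence graph if $|\mathcal A_Y|\ge d(Y)$ for all $Y$.*

This adapts the notions of [3] to system (1). Since $\Psi$ has been eliminated, only the parents of $Y$ call for equations. We use every equation once, draw every arrow, and impose no condition on paths. In a saturated model, $|\mathcal A_Y|=d(Y)$ necessarily.

Each of the three models in the introduction has two dependence graphs: the cycle

$$Z_1\Rightarrow Y_1\Rightarrow Z_2\Rightarrow Y_2\Rightarrow Z_1 \tag{2}$$

and its reverse. To tell the models apart, we must take shared parents into account.

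### 3.2 Blocks and the Ballot Criterion

**Definition 3 (Block)** *A block is a list of variables $Y_1,\dots,Y_m$ with $N(Y_1)=\dots=N(Y_m)$ and $pa(Y_1)\supseteq\dots\supseteq pa(Y_m)$.*

A single variable is a block, so every model can be partitioned into blocks. Fix such a partition, and order the variables by concatenating the blocks. A block contains no gap. Between two blocks, either no pair is a gap or every pair is. In the second case the blocks are *linked*.

**Ballot Criterion:** *An orientation of the gaps satisfies the ballot criterion if*

$$|\mathcal A_{Y_t}\cap S|\ \ge\ |\mathcal A_{Y_{t+1}}\cap S|$$

*for all consecutive members $Y_t,Y_{t+1}$ of a block and every initial segment $S$ of the ordering.*

In words, the variables vote in turn, and no member of a block ever falls behind its successor. Let $b(M)$ be the number of dependence graphs satisfying the criterion.

With the order $Y_1,Y_2,Z_1,Z_2$, the cycle (2) passes the test for the pair $Y_1,Y_2$ and fails it for $Z_1,Z_2$. Its reverse does the opposite. Taking variables with a common parent as blocks, our three models have $b=2,1,0$.

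**Theorem 1** *Let $M$ be any recursive model with $k(M)<\infty$. Then $b(M)\ge1$. If $M$ is saturated, then $k(M)\le b(M)$.*

This condition complements the necessary condition of [7], which uses paths but does not reject our third model.

### 3.3 Exact Counting in Modular Models

**Definition 4 (Modular Model)** *Call the variables with children exposures, and the others outcomes. A model, with its partition, is modular if each exposure is a block by itself, has no parents, belongs to no gap, and has all its children in one block.*

A modular model is thus a collection of multivariate regressions with nested sets of regressors. The regressors may be confounded with everything, and any pattern of links between regressions is allowed. If every outcome has a parent, then every dependence graph is cyclic and the half-trek criterion identifies no effect.

**Theorem 2** *A modular model has $k(M)<\infty$ if and only if $b(M)\ge1$. If this holds and $M$ is saturated, then*

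$$k(M)=b(M).$$

In particular, a saturated modular model is identified exactly when one dependence graph satisfies the criterion.

For example, take a block $Y_1,Y_2$ with $d_1\ge d_2$ parents. Link it to $d_1+d_2$ single outcomes, each with one parent of its own. Each of these votes for $Y_1$ or for $Y_2$, and the classical ballot theorem gives

$$k(M)=\frac{d_1-d_2+1}{d_1+1}\binom{d_1+d_2}{d_2}.$$

For $d_2=1$ this is $d_1$, so every positive integer occurs. For $d_1=d_2$ it is a Catalan number.

More generally, let $\alpha,\beta,\nu$ be partitions fitting in an $m\times l$ rectangle, with $|\nu|=|\alpha|+|\beta|$. Take a block of $m$ outcomes with parent counts $\nu$. Link it to two blocks of $l$ outcomes, whose parent counts are the transposed complements of $\alpha$ and $\beta$. By formulas (4) and (5) of the appendix, $b(M)$ is the Littlewood–Richardson coefficient $c^\nu_{\alpha\beta}$. Hence $k(M)<\infty$ exactly when $\alpha,\beta,\nu$ satisfy Horn's inequalities [13].

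The results also reach models with longer chains and fewer arcs. Split each connected component of the directed part into two *clusters*: its sources $\mathbf X_i$ and its other variables $\mathbf Y_i$. Let $an(Y)$ be the set of sources that are ancestors of $Y$.

**Proposition 1** *Suppose that:*

*(i) no gap lies within a cluster or joins two sources, and between two clusters either all pairs are gaps or none is;*

*(ii) for each $i$, the sets $an(Y)$ with $Y\in\mathbf Y_i$ are nested;*

*(iii) for each non-source $Y$, disjoint directed paths, possibly of length zero, match $an(Y)$ bijectively with $pa(Y)$.*

*Then a modular model with the same $k$ can be constructed in polynomial time.*

Conditions (ii) and (iii) hold, for instance, when each component is a rooted tree or an autoregression of fixed order whose initial values are sources.

### 3.4 Models with Surplus Equations

Let $M$ be modular. Up to sign, the Jacobian of (1) at a parameterization is a matrix $L$ with one row per gap and one column per edge. The column of $X\to Y$ has entry $\psi_{XZ}$ in row $YZ$, for each $Z\in N(Y)$, and zeros elsewhere. A *stress* is a vector $w$ with $w^TL=0$.

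Let $B_1,\dots,B_s$ be the blocks of outcomes. For a block $Y_1,\dots,Y_m$, put $d_t=d(Y_t)$ and number its exposures so that $pa(Y_t)=\{X_1,\dots,X_{d_t}\}$. For generic $\Psi$, define:

- $R_i$, the span of the vectors $\sum_{Y\in B_i}w_{YZ}\,Y$, over all stresses $w$ and all $Z$ in blocks linked to $B_i$;
- $K_i$, the space of combinations $x$ of the exposures of $B_i$ such that $x^T\Psi v=0$ whenever $v\in R_j$ and $B_j$ is linked to $B_i$.

**Definition 5 (Core)** *The core $M_0$ is obtained as follows. In each $B_i$, delete $Y_t$ if some vector of $R_i$ has its first nonzero coordinate at $Y_t$. Each remaining $Y_t$ keeps only its first $\dim(K_i\cap\langle X_1,\dots,X_{d_t}\rangle)$ parents. Exposures left without children are deleted.*

**Theorem 3** *If $M$ is modular and $k(M)<\infty$, then $M_0$ is saturated and $k(M)=b(M_0)$. This is also the generic number of complex solutions of (1) for covariance matrices of $M$.*

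An empty core has $b=1$. It follows that the parameters of an identified modular model are rational functions of the covariances.

### 3.5 Deciding Identification

For a saturated model, the Jacobian of (1) is a square matrix $A$ of polynomials in $\Lambda$ and $\Sigma$. Put

$$J=\det A,\qquad F=(\nabla_\Lambda J)\,\operatorname{adj}A,$$

where the gradient is a row vector and $\operatorname{adj}$ denotes the adjugate.

**Theorem 4**

*(a) A saturated modular model with $J\not\equiv0$ is identified if and only if $F$ vanishes at every complex zero of $J$.*

*(b) A randomized polynomial-time algorithm with bounded error decides, for any modular model, whether $k(M)=1$, $1<k(M)<\infty$ or $k(M)=\infty$.*

*(c) Computing $k(M)$ for saturated modular models with $k(M)<\infty$ is #P-complete.*

## 4 Discussion

An acyclic orientation is the only orientation with its in-degrees, since two orientations with the same in-degrees differ by a union of directed cycles. In saturated modular models, acyclicity is therefore one way of having exactly one dependence graph. The ballot criterion accounts for all the other identified models, including those with overlapping cycles.

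Outside modular models and the class of Proposition 1, we have proved only Theorem 1. Going much further meets a known difficulty. Take two groups of outcomes, each with its own $r$ exposures, and allow arbitrary gaps between the groups. After an affine change of unknowns, system (1) prescribes inner products $p_Y^Tq_Z$ of vectors in $\mathbb R^r$. This is the problem of completing a matrix of rank $r$ from an arbitrary set of entries.

Within modular models, two questions remain. One is whether the core can be read from the diagram without linear algebra. The other is whether Theorem 4(b) has a deterministic version, as its counterpart for trees does [24].

## Appendix A

### A.1 Preliminaries

Let $f$ be a polynomial map between complex affine spaces, with real coefficients, and let $\mathcal V$ be the closure of its image. We use the following standard facts.

If $df$ is nowhere injective, then by the constant rank theorem almost every real point has an infinite real fiber. Otherwise $f$ is an unramified covering, with $\deg f$ sheets, of a smooth dense Zariski open set $\mathcal V^\circ\subseteq\mathcal V$. We may shrink $\mathcal V^\circ$ to avoid the image of any proper subvariety. If a real point of $\mathcal V^\circ$ has only real preimages, so do all nearby real points of $\mathcal V^\circ$, because conjugation preserves each local sheet.

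Let $M$ be modular, with $n$ gaps. Let $U_i$ be the complex span of $B_i$ and its exposures. Put $m_i=|B_i|$ and $H_i=\langle r_Y:Y\in B_i\rangle$. Let $\mathcal G$ be the space of families $G=(G_{ij})$ of bilinear forms on $U_i\times U_j$, one for each link, with $G_{ji}=G_{ij}^T$. If $G$ is the corresponding part of $\Sigma$, then (1) reads

$$G_{ij}(H_i,H_j)=0\qquad\text{for every link}. \tag{3}$$

Adding unused basis vectors to $U_i$ does not affect these equations.

Write $G=(\sigma,\gamma)$, where $\sigma$ lists the entries at gaps. Then (3) has the form $\sigma=q(\Lambda,\gamma)$, with $q$ of degree at most two in $\Lambda$. The other entries of $\Sigma$ are unconstrained, and every real $G$ extends to a positive definite matrix by taking a large diagonal. So it suffices to study

$$f(\Lambda,\gamma)=(q(\Lambda,\gamma),\gamma)\in\mathcal G.$$

When $k(M)$ is finite, we have $k(M)\le\deg f$. Equality holds if some real point of $\mathcal V^\circ$ has only real preimages.

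For a block of size $m$, put $E_t=\langle X_1,\dots,X_{d_t},Y_t,\dots,Y_m\rangle$. As the coefficients vary, $H_i$ runs bijectively through the open cell $C_i$ of the Schubert variety

$$\bar C_i=\{H\in \mathrm{Gr}(m,U_i):\ \dim(H\cap E_t)\ge m-t+1\text{ for all }t\}.$$

Put $C=\prod C_i$ and $\bar C=\prod\bar C_i$. Let $S_i$ be the tautological bundle, and let $s_\mu$ denote a Schur polynomial. The integral of $s_\mu(S_i^*)$ over $\bar C_i$ is $1$ if $\mu=(d_1,\dots,d_m)$, and $0$ otherwise [9, Chapter 14].

We also need a theorem of Mukhin, Tarasov and Varchenko [19, Corollary 6.3]. Take flags osculating the rational normal curve at distinct real points. Choose one Schubert variety for each flag, with codimensions adding up to the dimension of the Grassmannian. Then these varieties meet transversally, in real points of their open cells.

### A.2 Three Lemmas

**Lemma 1** *Let $w_i(O)=(|\mathcal A_Y|)_{Y\in B_i}$ for an orientation $O$. Then*

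$$\prod_{\text{gaps }YZ}(x_Y+x_Z)=\sum_O\prod_i s_{w_i(O)}(x_Y:Y\in B_i), \tag{4}$$

*where $O$ ranges over all orientations satisfying the ballot criterion.*

**Proof:** Fix an orientation and consecutive members $Y,Y'$ of a block. Go through $N(Y)$ in order. Write "(" at $Z$ if $Y'\Rightarrow Z\Rightarrow Y$, write ")" if $Y\Rightarrow Z\Rightarrow Y'$, and write nothing otherwise. Match brackets as usual. The unmatched ones read $)^a(^c$, and the criterion holds for the pair exactly when $a=0$.

A *move* reverses the two arrows at the last unmatched ")" or at the first unmatched "(". Moves preserve the matching, and produce every word $)^{a'}(^{c'}$ with $a'+c'=a+c$. They preserve $|\mathcal A_Z|$ for $Z\ne Y,Y'$.

Moves also preserve the criterion for a consecutive pair $Z,Z'$ of another block. Indeed, put $h(S)=|\mathcal A_Z\cap S|-|\mathcal A_{Z'}\cap S|$. Only a move at $Z$ or $Z'$ affects $h$, and only for the segment ending at $Y$. If that value became negative, $h$ would now fall at $Y$ and rise at $Y'$. This says that the brackets at $Z,Z'$ read "()", so they are matched. But the moved bracket is unmatched, a contradiction.

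Now let $\mathcal O$ be a set of orientations closed under the moves of one block, of size $m$. Let $g=\sum_{O\in\mathcal O}x^{w(O)}$ be its generating function in the variables of that block. Exchanging $a$ and $c$ shows that $g$ is symmetric. With $\delta=(m-1,\dots,0)$ and $\operatorname{alt}(\mu)=\det[x_{Y_t}^{\mu_u}]$, it follows that

$$g\cdot\operatorname{alt}(\delta)=\sum_{O\in\mathcal O}\operatorname{alt}(w(O)+\delta).$$

Suppose $O$ violates the criterion in this block. Take the shortest violating segment, ending at $Z$, and the first pair $Y_t,Y_{t+1}$ that violates it. Then $Z$ carries the first unmatched ")" of this pair. Replace $)^a(^c$ by $)^{c+1}(^{a-1}$. Only brackets after $Z$ change, so this is an involution. It exchanges entries $t$ and $t+1$ of $w+\delta$, so the violating terms sum to zero. Since $s_\mu=\operatorname{alt}(\mu+\delta)/\operatorname{alt}(\delta)$, we get $g=\sum s_{w(O)}$ over the remaining $O$.

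The left side of (4) is the generating function of all orientations. Treat the blocks in turn. At step $i$, apply the preceding identity to the orientations that satisfy the criterion in the earlier blocks, separately for each value of $(w_j)_{j\ne i}$. These sets are closed under the moves of $B_i$, and (4) follows. □

**Lemma 2** *Let $M$ be saturated and modular. For generic $G\in\mathcal G$, system (3) has exactly $b(M)$ complex solutions. For every $G$, it has at most $b(M)$ nondegenerate solutions. For a nonempty open set of real $G$, it has $b(M)$ nondegenerate real solutions.*

**Proof:** The bundle $\bigoplus_{\text{links}}S_i^*\otimes S_j^*$ on $\bar C$ has rank $n=\dim\bar C$, and is generated by the sections $G\in\mathcal G$. A generic section therefore has no zeros on $\bar C\setminus C$ and only nondegenerate zeros on $C$. Their number is the integral of the top Chern class [9, §14.1]. This class is the left side of (4), evaluated at the Chern roots of the $S_i^*$. By Lemma 1 the integral is $b(M)$. Nondegenerate solutions persist under perturbation of $G$, which gives the second claim.

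For the third claim, enlarge the spaces so that $\dim U_i\ge m_i+m_j$ for every link. For each ordered link $(i,j)$, take a real basis $\phi^{ij}_1,\phi^{ij}_2,\dots$ of $U_i^*$. Let $I\subseteq\{1,\dots,m_i+m_j\}$ have size $m_i$. If the forms $\phi^{ij}_l$ with $l\in I$ are independent on $H_i$, let $(h^{ij}_l)_{l\in I}$ be the dual basis of $H_i$. The equations

$$\phi^{ij}_r(h^{ij}_l)=0\qquad(l\in I,\ r\notin I,\ r<l)$$

define a Schubert cell for the flag of successive common kernels of the $\phi^{ij}_r$. Its closure has class $s_{\mu(I)}(S_i^*)$, where $\mu(I)$ has parts $\#\{r\notin I:r<l\}$ for $l\in I$. Different sets $I$ give disjoint cells.

Choose the bases so that, for each $i$, these flags and the flag defining $C_i$ are osculating flags at distinct real points. This is possible because all real flags are equivalent under real linear maps.

The dual Cauchy identity [16, I.4, Example 5] states that

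$$\prod_{Y\in B_i,\,Z\in B_j}(x_Y+x_Z)=\sum s_{\mu(I_{ij})}(x_{B_i})\,s_{\mu(I_{ji})}(x_{B_j}), \tag{5}$$

summed over decompositions $\{1,\dots,m_i+m_j\}=I_{ij}\sqcup I_{ji}$ with $|I_{ij}|=m_i$. Hence $b(M)$ is the sum, over a choice of decomposition for each link, of

$$\prod_i\int_{\bar C_i}\prod_j s_{\mu(I_{ij})}(S_i^*).$$

By [19], each nonzero term counts real points of $C$ at which the $n$ cell equations hold with independent differentials. Different terms give different points, so we have $b(M)$ points in all.

Now put $G^t_{ij}=\sum_{p=1}^{m_i+m_j}t^p\,\phi^{ij}_p\otimes\phi^{ji}_p$. Near one of our points, system (3) consists of the equations

$$G^t_{ij}(h^{ij}_l,h^{ji}_r)=t^r\phi^{ij}_r(h^{ij}_l)+t^l\phi^{ji}_l(h^{ji}_r)=0\qquad(l\in I_{ij},\ r\in I_{ji}).$$

After division by $t^{\min(l,r)}$, these become the cell equations at $t=0$. By the implicit function theorem, for small $t>0$ there is a nondegenerate real solution near each of the $b(M)$ points. These solutions persist for real $G$ near $G^t$. □

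**Lemma 3** *A modular model with finite $k$ extends, by adding edges and exposures, to a saturated modular model with finite $k$ and the same ordered blocks of outcomes.*

**Proof:** For generic $\Psi$, the columns of $L$ are independent. Let $T$ be their span, and let $Q_Y$ be the span of the unit vectors of the gaps containing $Y$. If the model is not saturated, then $Q_Y\not\subseteq T$ generically for some $Y$. Let $Y_t$ be the first such member of its block.

If $t>1$, then $d_{t-1}>d_t$. Otherwise exchanging $Y_{t-1}$ and $Y_t$ would be a symmetry of the diagram, contradicting the choice of $t$. Let $X=X_{d_t+1}$, which is a new exposure if $t=1$. Its children are exactly $Y_1,\dots,Y_{t-1}$.

The space $T$ is spanned by $Q_{Y_1},\dots,Q_{Y_{t-1}}$ and the columns of edges not leaving $X$. It therefore does not depend on the entries $\psi_{XZ}$. The column of a new edge $X\to Y_t$ is thus a generic vector of $Q_{Y_t}$, and lies outside $T$. Adding this edge keeps the columns independent and the parent sets nested. Repeat until the model is saturated. □

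### A.3 Proofs of the Main Results

**Proof of Theorem 2:**

Let $M$ be saturated. If $b(M)=0$, then Lemma 2 shows that $f$ is not dominant, so $k(M)=\infty$. Otherwise $\deg f=b(M)$, and the open set of Lemma 2 meets $\mathcal V^\circ$. Hence $k(M)=b(M)$.

Now let $M$ be any modular model. If $k(M)<\infty$, then the extension in Lemma 3 has a dependence graph satisfying the criterion, and this graph serves for $M$ as well.

Conversely, given such a graph, the numbers $|\mathcal A_Y|$ are nonincreasing along each block. Add edges and exposures, keeping parent sets nested, until $d(Y)=|\mathcal A_Y|$ for all $Y$. The new model is saturated with $b\ge1$, so its matrix $L$ has generically independent columns. These include the columns for $M$. □

**Proof of Theorem 1:**

For each block $B_i$ of $M$, replace every edge $X\to Y$ with $Y\in B_i$ by $X^{(i)}\to Y$. Here $X^{(i)}$ is a new source, joined by arcs to all variables. The resulting model $\hat M$ is modular, and $b(\hat M)=b(M)$.

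Given $\Sigma$, define $G$ by assigning to each copy $X^{(i)}$ the covariances of $X$. System (3) for $\hat M$ is then exactly system (1) for $M$. For the covariance matrix of a generic parameterization of $M$, this system has at least $k(M)$ complex solutions, all nondegenerate. Thus $k(\hat M)<\infty$, and $b(M)\ge1$ by Theorem 2. In the saturated case, Lemma 2 gives $k(M)\le b(M)$. □

**Proof of Theorem 3:**

Identify $\mathcal G^*$ with $\bigoplus_{\text{links}} U_i\otimes U_j$. At a solution of (3), the image of $df$ consists of those $\dot G$ for which $(\dot G(r_Y,r_Z))_{YZ}$ lies in the column span of $L$. Its annihilator is

$$\Big\{\textstyle\sum_{YZ} w_{YZ}\,r_Y\otimes r_Z:\ w\text{ a stress}\Big\}.$$

For $G\in\mathcal V^\circ$ this is the conormal space $\mathcal N_G$ of $\mathcal V$ at $G$, whichever solution is used. Hence $\mathcal N_G\subseteq\bigoplus H_i\otimes H_j$ for every solution.

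Fix a generic real parameterization, with image $G$. Take its vectors $r_Y$ as new basis vectors, and call them $Y$. In this basis $G$ is part of $\Psi$, and the $R_i$ are the smallest subspaces with $\mathcal N_G\subseteq\bigoplus R_i\otimes R_j$. A point of $C_i$ is the span of vectors $Y_t-\Delta_iY_t$, where the linear map $\Delta_i$ satisfies $\Delta_iY_t\in\langle X_1,\dots,X_{d_t}\rangle$. Put

$$\mathcal T=\{D\in\mathcal G:\ D_{ij}(R_i,U_j)=0\text{ for all ordered links}\}.$$

*Claim: $G+\mathcal T\subseteq\mathcal V$, and $\mathcal N_{G'}=\mathcal N_G$ for all $G'\in(G+\mathcal T)\cap\mathcal V^\circ$.*

This is clear if $\mathcal V=\mathcal G$. Otherwise let $\mathcal N$ be the conormal variety of the cone $\mathcal V$, and let $\mathcal V^\vee$ be its dual cone. By biduality [10, Chapter 1], the fiber of $\mathcal N$ over a smooth point $W\in\mathcal V^\vee$ is the linear space $(T_W\mathcal V^\vee)^\perp$.

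Since $G$ is generic, a generic $W\in\mathcal N_G$ is a smooth point of $\mathcal V^\vee$ near which every component $W_{ij}$ has constant rank. Tangent vectors at $W$ then have components in $R_i\otimes U_j+U_i\otimes R_j$, which $\mathcal T$ annihilates. So $(G',W)\in\mathcal N$ for all $G'\in G+\mathcal T$. By closure this holds for all $W\in\mathcal N_G$. Thus $G'\in\mathcal V$. If $G'\in\mathcal V^\circ$, then $\mathcal N_{G'}\supseteq\mathcal N_G$, with equality by dimension. This proves the claim.

For such $G'$, every solution has $R_i\subseteq H_i$, that is, $\Delta_iR_i=0$. The equations $G'_{ij}(H_i,R_j)=0$ then say that $\Delta_i$ takes values in $K_i$.

The outcomes kept in the core form a basis of $\langle B_i\rangle/R_i$. Modulo $R_i$, each deleted outcome is a combination of later kept ones, whose parent sets are contained in its own. So the maps $\Delta_i$ with these two properties are given freely by the values

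$$\Delta_iY_t\in K_i\cap\langle X_1,\dots,X_{d_t}\rangle\qquad(Y_t\text{ kept}).$$

In a real basis of $K_i$ adapted to this chain of subspaces, these values are the coefficients of $M_0$. The remaining equations concern gaps between kept outcomes. They form system (3) of $M_0$ for the restriction of $G'$ to the spaces $U_i^0=\langle\text{kept outcomes}\rangle\oplus K_i$.

Since $U_i^0\cap R_i=0$, restriction is a real affine map from $G+\mathcal T$ onto all families of forms on the $U_i^0$. Also, $\mathcal V^\circ$ meets $G+\mathcal T$ in a dense Zariski open set, because it contains $G$. So a generic family gives exactly $\deg f\ge 1$ solutions for $M_0$. Therefore $M_0$ is saturated, and $b(M_0)=\deg f$ by Lemma 2.

Finally, the open set of real families in Lemma 2 pulls back to a nonempty open set of real points of $G+\mathcal T$. This set meets $\mathcal V^\circ$, so $k(M)=\deg f$. □

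**Proof of Theorem 4:**

(a) We have $k(M)=\deg f$, and $J$ is, up to sign, the Jacobian determinant of $f$. At a zero of $J$, the adjugate is nonzero exactly when $A$ has corank one, and its columns then span the kernel. So a point has $J=0$ and $F\ne0$ exactly when $df$ has a one-dimensional kernel on which $dJ\ne0$. Call such a point a *fold*.

At a fold there are local coordinates in which $f(u,z)=(g(u,z),z)$, with $g_u=0$ and $g_{uu}\neq0$ at the point. Then $f$ is locally two-to-one, so $\deg f\ge2$.

Conversely, suppose there is no fold. We first show that the critical values of $f$ have codimension at least two. Otherwise some component of $\{J=0\}$ dominates a hypersurface. At a generic point of this component, $f$ has the local analytic form $(u,z)\mapsto(u^e,z)$ with $e\ge2$.

Let $\zeta$ be a primitive $e$-th root of unity. For small $u\neq 0$, the points $(u,0)$ and $(\zeta u,0)$ have the same image. In the original coordinates they are $(\Lambda,\gamma)$ and $(\Lambda',\gamma)$, with $\Lambda\ne\Lambda'$. Since $q$ is quadratic in $\Lambda$,

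$$0=q(\Lambda,\gamma)-q(\Lambda',\gamma)=D_\Lambda q\big(\tfrac{\Lambda+\Lambda'}2,\gamma\big)(\Lambda-\Lambda').$$

So their midpoint is critical, and its first local coordinate is zero. But that coordinate is $(1+\zeta)u/2+O(u^2)$. Hence $\zeta=-1$ and $e=2$. We have found a fold, a contradiction.

Next let $\mathcal E\subseteq\bar C\times\mathcal G$ be defined by (3). It is a vector bundle over $\bar C$, hence irreducible, and has dimension $\dim\mathcal G$. Its projection to $\mathcal G$ is proper and extends $f$.

The cells of codimension one in $\bar C_i$ correspond to the indices $t$ with $d_t>d_{t+1}$, where $d_{m+1}=0$. The cell for $t$ contains $\tau\langle B_i\rangle$, where $\tau$ exchanges the basis vectors $X_{d_t}$ and $Y_t$. Each $E_u$ contains both of these vectors or neither. So $\tau$ preserves $\bar C$, and acts compatibly on $\mathcal E$ and $\mathcal G$.

Let $C'$ be the union of $C$ and all the translates $\tau C$. It is smooth, open, and meets every cell of codimension one. Its complement therefore has codimension at least two. By symmetry, the critical values of the projection over $C'$ also have codimension at least two.

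Remove from $\mathcal G$ the closure of these critical values, and the image of the part of $\mathcal E$ over $\bar C\setminus C'$. The removed set has complex codimension at least two, so the remainder is simply connected. Over it, the projection is a proper local biholomorphism from a connected manifold. It is thus a covering with one sheet, and $\deg f=1$.

(b) First evaluate $L$ at a random integer $\Psi$. If its columns are dependent, report $k=\infty$.

Otherwise compute the core. Where a fixed maximal minor of $L$ is nonzero, Cramer's rule gives a basis of stresses whose entries have degree at most $n$ in $\Psi$. The core is then determined by the ranks of polynomially many matrices, of polynomial size, with entries of degree at most $n+1$. By the Schwartz–Zippel lemma [20], random integers of polynomial bit length give all the generic ranks with high probability.

If the core has no edges, report $k=1$. Otherwise apply (a) to it. The polynomials $J$ and $F$ have degree at most $4n$ and can be evaluated through determinants. Restrict them to a random line by interpolation. Using polynomial gcds, test whether every root of $J$ on the line is a root of every entry of $F$.

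If the condition in (a) holds, the test passes. If it fails, some irreducible factor $\rho$ of $J$ does not divide some entry $F_a$. A general line contains a zero of $\rho$ and no common zero of $\rho$ and $F_a$. This is guaranteed by the nonvanishing of a leading coefficient and a resultant, which are nonzero polynomials of degree $O(n^2)$ in the coordinates of the line. So the test fails with high probability.

(c) The count $b(M)$ is in #P by its definition. Counting the Eulerian orientations of an Eulerian graph is #P-complete [18]. Subdividing edges preserves this count, so we may assume the graph is simple. Make each vertex a block of one outcome and each edge a gap. Give each vertex of degree $2d$ its own $d$ exposures. The dependence graphs are the Eulerian orientations, and the ballot criterion is vacuous. By Theorem 2, $k(M)$ is their number. □

**Proof of Proposition 1:**

Pass to the reduced form $\mathbf Y_i=\Pi_i^T\mathbf X_i+e_i'$. The column of $\Pi_i$ for $Y$ is supported on $an(Y)$. It equals $T_Y\lambda_Y$, where $\lambda_Y$ lists the coefficients of $Y$, and $T_Y$ is the square matrix of total effects of $an(Y)$ on $pa(Y)$. The columns of $T_Y$ are unit vectors or columns of $\Pi_i$ for earlier variables. Setting the coefficients on the paths in (iii) to one, and all others to zero, makes $T_Y$ a permutation matrix.

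So $\Lambda\mapsto\Pi$ is birational over $\mathbb R$. The errors are transformed invertibly within each cluster, which preserves the gaps by (i). Generic finite fibers avoid the exceptional sets, so $k$ is unchanged. We may therefore assume $pa(Y)=an(Y)$.

Write another solution as $\Pi+\Delta$. Gaps between $\mathbf X_i$ and $\mathbf Y_j$ give $\Psi_{\mathbf X_i\mathbf X_j}\Delta_j=0$. Gaps between $\mathbf Y_i$ and $\mathbf Y_j$ give

$$\Delta_i^T\Psi_{\mathbf X_i\mathbf Y_j}+\Psi_{\mathbf Y_i\mathbf X_j}\Delta_j=\Delta_i^T\Psi_{\mathbf X_i\mathbf X_j}\Delta_j .$$

Keep this link if neither $\mathbf X_i\mathbf Y_j$ nor $\mathbf Y_i\mathbf X_j$ consists of gaps. If $\mathbf X_i\mathbf Y_j$ does, the equation reduces to $\Psi_{\mathbf Y_i\mathbf X_j}\Delta_j=0$, which is void when $\mathbf Y_i\mathbf X_j$ does too. The remaining case is symmetric.

Apart from the kept links, every nontrivial equation now has the form $\Psi_{\mathbf S\mathbf X_j}\Delta_j=0$ for a cluster $\mathbf S$. Replace it by a new block of $|\mathbf S|$ parentless variables linked to $\mathbf Y_j$. This block imposes the same equation with a fresh matrix. Fill all other gaps with arcs. By (ii), the result is modular.

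The matrices in different equations were disjoint free parts of $\Psi$, with one exception. The matrix $\Psi_{\mathbf X_i\mathbf X_j}$ may be symmetric, when $i=j$, or may constrain both $\Delta_i$ and $\Delta_j$. In either case we may assume $|\mathbf X_j|\le|\mathbf X_i|$. Its equation for $\Delta_j$ then generically says $\Delta_j=0$, as it would with a fresh matrix. The two models thus give the same systems outside null sets, and have the same $k$. □
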